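# Convergence and Divergence of Model-Based Temporal Difference Control on Countable MDPs with Restarts

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far the convergence of Model-Based Temporal Difference Learning for Control extends beyond finite state spaces. We consider countable discounted MDPs that restart with probability bounded away from zero, have no self-transitions, and apart from the restart have finitely many actions and successors per state. Rewards have uniformly bounded p-th moments, p ≥ 2, and the n-th update of a state uses the learning rate c/(n+b)^ω with 1/2 < ω ≤ 1. On finite MDPs all these rates work. We prove that convergence to the optimal values is guaranteed on the countable class if and only if ω = 1 and cp(1−γ) ≥ 1. For every other choice there is an MDP with a bounded number of actions on which the learned value of a fixed state is unbounded with probability one.**

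## I. Introduction

An agent that has a model of its environment can learn to act from state values alone. It selects actions by looking one step ahead, and it corrects its values with Temporal Difference (TD) updates [1]. Van Hasselt and Wiering [2] proved that this method, Model-Based TD-Learning, converges to the optimal values in finite unichain Markov Decision Processes (MDPs). They assume a lookup table, the usual Robbins–Monro learning rates in each state, rewards of finite variance, and a policy that is greedy in the limit with infinite exploration (GLIE).

The method is intended for state spaces that are too large to sweep, and none of the four assumptions refers to the number of states. It is therefore natural to ask whether finiteness can be dropped. The proof in [2] suggests that it can. That proof first treats an auxiliary value $\bar V$, which is updated with expected rewards. It then shows that the real value $V$ has the same limit, because $V-\bar V$ obeys a linear recursion driven by zero-mean noise.

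We show that this second step can fail on a countable state space, even if every state is visited with positive frequency under every policy. We also find the learning rates for which it survives. Our MDPs restart with probability bounded away from zero, are otherwise finitely branching, and have no self-transitions. For rewards with bounded $p$-th moments, $p\ge2$, and per-state rates $c/(n+b)^\omega$ with $1/2<\omega\le 1$, convergence on all these MDPs holds exactly when

$$\omega=1\qquad\text{and}\qquad c\,p\,(1-\gamma)\ge 1. \tag{1}$$

Within this class we obtain the following consequences.

- With finite variance, the sample-average rate $1/n$ is safe if and only if $\gamma\le1/2$.
- The rates with $\omega<1$ are unsafe for every $\gamma>0$. If the finite action sets may grow from state to state, they fail even with exponentially distributed rewards.
- With finite variance, the rate $1/(1+(1-\gamma)n)$ is safe for every $\gamma<1$, however large the action sets are.

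The failures occur with a lookup table, on-policy one-step updates and an exact model.

Section II gives the setting and discusses earlier work. Section III proves convergence under (1), and Section IV constructs the counterexamples.

## II. Reinforcement Learning

We use the notation $(S,A,R,T)$ of [2], with a discount factor $0<\gamma<1$. For $p\ge2$, let $\mathcal M_p$ be the class of MDPs with the following properties:

1) $S$ is finite or countably infinite, and each action set $A(s)$ is finite.
2) The process starts in a *restart state* $z$. This state has one action, which draws the next state from a distribution $\nu$ with $\nu(z)=0$ and $\nu(s)>0$ for all $s\ne z$.
3) There is a $\delta>0$ such that $T(s,a,z)\ge\delta$ for all $s\neq z$ and all $a$. Each such pair $(s,a)$ has finitely many possible successors, and $T(s,a,s)=0$.
4) Given the past and $(s_t,a_t,s_{t+1})$, the reward $r_t$ has a distribution that depends only on this triple, with mean $R(s_t,a_t,s_{t+1})$. The $p$-th absolute moments of these distributions are uniformly bounded.

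The $n$-th *round* begins with the $n$-th visit to $z$ and ends at the next return. The state sampled from $\nu$ is the *draw* of that round. Draws are independent, and the length of a round is conditionally dominated by one plus a geometric variable with parameter $\delta$. Let $N_t(s)$ be the number of visits to $s$ before time $t$. By the law of large numbers, under any policy,

$$\liminf_{t\to\infty}N_t(s)/t>0\quad\text{for all } s,\ \text{with probability one (w.p.1).} \tag{2}$$

This takes the place of the unichain assumption in [2].

### A. Learning the Values

Let $P_t$ denote the past up to the arrival in $s_t$. We say that a table $U$ *follows the targets* $F_t$ if

$$U_{t+1}(s_t)=(1-\alpha_n)U_t(s_t)+\alpha_nF_t,$$

where time $t$ is the $n$-th visit to $s_t$, and all other entries are unchanged. Throughout,

$$\alpha_n=\frac{c}{(n+b)^\omega},\qquad c>0,\quad b\ge0,\quad \tfrac12<\omega\le1,\quad \alpha_1\le1. \tag{3}$$

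These rates satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, and $\alpha_n<1$ for $n\ge2$.

The learned value $V$ starts from a bounded $V_0$ and follows the targets $r_t+\gamma V_t(s_{t+1})$. As in [2], the auxiliary value $\bar V$ starts from $V_0$ and follows the targets $R(s_t,a_t,s_{t+1})+\gamma\bar V_t(s_{t+1})$ along the same trajectory. The optimal value $V^*$ is the unique bounded solution of

$$V^*(s)=\max_a\sum_{s'}T(s,a,s')\big(R(s,a,s')+\gamma V^*(s')\big).$$

Only finitely many entries have been updated at any time, so convergence will always mean convergence in each state.

### B. Selecting Actions

An action is *greedy* if it maximizes

$$Q_t(s,a)=\sum_{s'}T(s,a,s')\big(R(s,a,s')+\gamma V_t(s')\big).$$

A policy $\pi_t$ is *greedy in the limit* if, for each $s$, its probability of a non-greedy action tends to zero along the visits to $s$, w.p.1. It is GLIE if, in addition, every action is taken infinitely often in every state [3].

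The $\epsilon_t$-greedy policy explores with probability $\epsilon_t$, by choosing an action uniformly, and otherwise takes a greedy action. By (2) and the conditional Borel–Cantelli lemma, $\epsilon_t=1/(t+1)$ gives a GLIE policy.

### C. Earlier Work

The proof in [2] rests on a stochastic approximation lemma of Singh et al. [3], which continues the work in [4], [5]. That lemma requires a finite index set. In finite MDPs, the choice among the rates (3) affects only the speed of learning. Szepesvári [6] found that the asymptotic rate of Q-Learning with $1/n$ changes at $\gamma=1/2$. Even-Dar and Mansour [7] showed that $\omega<1$ avoids the resulting slowdown, and rescaled harmonic rates are analyzed in [8], [9]. For $p=2$, the boundary $c(1-\gamma)=1/2$ in (1) is the familiar boundary between fast and slow convergence. In our setting it separates convergence from divergence, and the remedy $\omega<1$ itself diverges.

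Recent counterexamples for tabular methods concern Monte Carlo returns [10], or average rewards with rates indexed by global time [11]. Ours use the discounted one-step update with rates indexed by visits. They exploit the known tendency of maximization to select overestimated values [12]. An on-policy agent corrects a value by visiting it, so the difficulty is to make such errors survive long enough to matter.

Our convergence proof sums errors along the trajectory and uses the fact that each stored value is passed on once before it is updated again. Jin et al. [13] use this accounting for first powers in their finite-horizon regret analysis. We combine its version for higher powers with Hardy's inequality for weighted means [14], [15].

## III. Convergence

We first treat bounded tables. Then we bound the effect of large reward errors, and finally we combine the two.

### A. Bounded Tables

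The first lemma is a pointwise form of the standard argument in [3]–[5].

*Lemma 1:* Let $U$ follow square-integrable targets $F_t$, with $U_t$ and $F_{t-1}$ being $P_t$-measurable. Assume that w.p.1:

1) $\sup_{t,s}|U_t(s)|<\infty$ and $\sup_tE\{F_t^2|P_t\}<\infty$.
2) $|E\{F_t|P_t\}|\le\gamma\max_a\sum_{s'}T(s_t,a,s')|U_t(s')|+h_t$.
3) For each $s$, $\limsup h_t\le\eta$ along the visits to $s$, where $\eta$ may be random.

Then $\limsup_t|U_t(s)|\le\eta/(1-\gamma)$ for all $s$, w.p.1.

*Proof:* The series $\sum\alpha_n(F_t-E\{F_t|P_t\})$ over the visits to a fixed state converges, because its conditional variances are summable. By summation by parts, the contribution of these terms to $U_t(s)$ tends to zero. Let $u=\sup_s\limsup_t|U_t(s)|$, which is finite. Since $U$ is bounded and $A(s)$ is finite, the reverse Fatou lemma gives $\limsup_t|U_t(s)|\le\gamma u+\eta$. Hence $u\le\gamma u+\eta$. ■

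### B. Large Errors

The next lemma is the telescoping step in the classical proof of Hardy's inequality [14], [15].

*Lemma 2:* Let $\omega=1$, $q>1$, $u_i\ge0$, $y_0=0$ and $y_i=(1-\alpha_i)y_{i-1}+\alpha_iu_i$. Then

$$\Big(1-\frac1{cq}\Big)\sum_{i=1}^ny_i^q+\frac{n}{cq}\,y_n^q\le\sum_{i=1}^nu_iy_i^{q-1}.$$

*Proof:* Put $w_i=1/\alpha_i-1\ge0$, so that $u_i=y_i+w_i(y_i-y_{i-1})$. By convexity,

$$u_iy_i^{q-1}\ge y_i^q+\frac{w_i}{q}\,(y_i^q-y_{i-1}^q).$$

Sum over $i$, and use $w_{i+1}-w_i=1/c$ and $w_{n+1}\ge n/c$. ■

We apply this to errors that are propagated everywhere except through $z$. The restarts provide the slack that is needed when equality holds in (1).

*Lemma 3:* Assume (1), and fix an MDP in $\mathcal M_p$ and any policy. There are $q\in(1,p)$ and finite, possibly random, numbers $C(s)$ with the following property. Let $e_t\ge0$ be $P_{t+1}$-measurable, with

$$\sup_tE\{e_t^p\}<\infty,\qquad\limsup_{M\to\infty}\frac1M\sum_{t<M}e_t^q\le\eta\quad\text{w.p.1}.$$

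Let $Y$ start from zero and follow the targets $u_t=e_t+\gamma\mathbf 1\{s_{t+1}\ne z\}Y_t(s_{t+1})$. Then $\limsup_tY_t(s)^q\le C(s)\eta$ for all $s$, w.p.1.

*Proof:* Let $\kappa=\min\{1/p,\ \delta(1-\alpha_2)^p/6\}>0$. By (1) we can choose $q\in[3/2,p)$ so close to $p$ that

$$\lambda\stackrel{def}{=}1-\frac1{cq}-\gamma(1-\kappa)>0.$$

If $s_t\ne z$, let $x_t=Y_t(s_t)$ and $y_t=Y_{t+1}(s_t)$ be the entry before and after its update. If $s_t=z$, put $x_t=y_t=0$. There are no self-transitions, so $u_t=e_t+\gamma x_{t+1}$. Each nonzero $x_t$ equals $y_{t'}$, where $t'$ is the previous visit to the same state. Therefore

$$X_M\stackrel{def}{=}\sum_{t\le M}x_t^q\ \le\ Z_M\stackrel{def}{=}\sum_{t<M}y_t^q. \tag{4}$$

Let $I_t=\mathbf 1\{s_{t+1}=z\}$. We claim that w.p.1

$$\sum_{t<M}I_tx_t^q\ge\frac\delta2X_M-o(M). \tag{5}$$

Fix $\theta\in(q/p,1)$. By Markov's inequality and the Borel–Cantelli lemma, $e_t^q\le t^\theta$ for all large $t$. Also $Y_t\le\max_{i<t}e_i/(1-\gamma)$. So for large $M$ we have $x_t^q\le K_M=M^\theta/(1-\gamma)^q$ for all $t\le M$.

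The variable $f_t=\min\{x_t^q/K_M,1\}$ is $P_t$-measurable and vanishes when $s_t=z$. Hence

$$E\{e^{-I_tf_t}|P_t\}\le1-\delta(1-e^{-f_t})\le e^{-\delta f_t/2}.$$

It follows that $\sum_{t<M}(\delta/2-I_t)f_t$ exceeds $2\log M$ with probability at most $M^{-2}$. Since $K_M\log M=o(M)$, the Borel–Cantelli lemma gives (5).

We have $x_{t+1}=0$ when $I_t=1$, so Young's inequality gives

$$x_{t+1}y_t^{q-1}\le\frac1qx_{t+1}^q+\Big(1-\frac1q\Big)(1-I_t)y_t^q.$$

Further, $y_t\ge(1-\alpha_2)x_t$, because $x_t=0$ at a first visit. We sum over $t$ and use (5), $1-1/q\ge1/3$, and then (4):

$$\begin{aligned}\sum_{t<M}x_{t+1}y_t^{q-1}&\le\Big(\frac1q-\kappa\Big)X_M+\Big(1-\frac1q\Big)Z_M+o(M)\\&\le(1-\kappa)Z_M+o(M).\end{aligned}$$

Now add the inequalities of Lemma 2 for all states $s\neq z$. The result is

$$\lambda Z_M\le\sum_{t<M}e_ty_t^{q-1}+o(M)\le\frac\lambda2Z_M+C_1\sum_{t<M}e_t^q+o(M),$$

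again by Young's inequality. Here and below, $C_1,C_2,C_3$ do not depend on the sequence $e_t$. Together with (4), this gives $\limsup_M M^{-1}\sum_{t<M}u_t^q\le C_2\eta$.

Finally, apply Lemma 2 to a single state $s$, which may be $z$. Since $1-1/(cq)>0$, Young's inequality absorbs the sum on the left and leaves

$$N_M(s)\,Y_M(s)^q\le C_3\sum_{t<M}u_t^q.$$

The lemma now follows from (2). ■

### C. Convergence of the Values

*Theorem 1:* Assume (1). In every MDP in $\mathcal M_p$ and under every policy, $V_t(s)-\bar V_t(s)\to0$ for all $s$, w.p.1.

*Proof:* Let $\xi_t=r_t-R(s_t,a_t,s_{t+1})$, and let $E_t$ denote expectation given $P_t$, $a_t$ and $s_{t+1}$. For an integer $K\ge1$ define

$$\xi_t'=\xi_t\mathbf 1\{|\xi_t|\le K\}-E_t\{\xi_t\mathbf 1\{|\xi_t|\le K\}\},\qquad\xi_t''=\xi_t-\xi_t'.$$

Take $q$ from Lemma 3 and put $e_t=|\xi_t''|$. The $p$-th moments of $e_t$ are bounded, and $E_t\{e_t^q\}\le CK^{q-p}$ with $C$ independent of $K$ and $t$. The martingale differences $e_t^q-E_t\{e_t^q\}$ have bounded moments of order $p/q>1$, so their averages tend to zero [16]. Lemma 3 therefore applies with $\eta=CK^{q-p}$.

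Let $D$ start from zero and follow the targets $\xi_t''+\gamma\mathbf 1\{s_{t+1}\ne z\}D_t(s_{t+1})$. By induction $|D_t|\le Y_t$. The table $U=V-\bar V-D$ starts from zero and follows the targets

$$\xi_t'+\gamma\mathbf 1\{s_{t+1}=z\}D_t(z)+\gamma U_t(s_{t+1}).$$

Thus $|U_t|\le(2K+\sup_iY_i(z))/(1-\gamma)$, which is finite by Lemma 3. Lemma 1 applies with $h_t=Y_t(z)$, and gives

$$\limsup_t|V_t(s)-\bar V_t(s)|\le(C(s)\eta)^{1/q}+\frac{(C(z)\eta)^{1/q}}{1-\gamma}.$$

Let $K\to\infty$. ■

*Theorem 2:* $V_t(s)$ converges to $V^*(s)$ for all $s$ w.p.1, and in each state all greedy actions are eventually optimal, under the following assumptions:

1) The MDP belongs to $\mathcal M_p$ and $V_0$ is bounded.
2) The learning rates (3) satisfy (1).
3) The policy is greedy in the limit.

*Proof:* The table $\bar V$ is bounded, because $R$ and $V_0$ are. Define $\bar Q_t$ from $\bar V_t$ in the same way as $Q_t$ from $V_t$. A state $s\ne z$ has finitely many successors, so Theorem 1 gives $Q_t(s,a)-\bar Q_t(s,a)\to0$. By assumption 3,

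$$h_t=\max_a\bar Q_t(s_t,a)-\sum_a\pi_t(s_t,a)\bar Q_t(s_t,a)$$

tends to zero along the visits to $s$. At $z$ it is zero. Moreover,

$$\big|\max_a\bar Q_t(s,a)-V^*(s)\big|\le\gamma\max_a\sum_{s'}T(s,a,s')\,|\bar V_t(s')-V^*(s')|.$$

Lemma 1, with $U=\bar V-V^*$ and $\eta=0$, shows that $\bar V_t\to V^*$. Theorem 1 transfers this to $V_t$. The statement on greedy actions follows because each $s\ne z$ has finitely many actions and successors. ■

If the rewards are uniformly bounded, then $\xi_t''=0$ for large $K$ and Lemma 3 is not needed. Both theorems then hold for all rates (3). So the failures below require rewards that are not uniformly bounded, which the variance assumption permits.

## IV. Failure of Convergence for the Other Learning Rates

There are two mechanisms. If $\omega=1$ and $c$ is small, a single exceptional reward is forgotten so slowly that it dominates a long part of the trajectory. If $\omega<1$, errors are forgotten quickly, but frequently visited states also have a short memory. Many errors can then be stored in rarely visited states and be read in one burst.

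In this section $V_0=0$ and all rewards are nonnegative, so $V_t\ge0$. The policy is $\epsilon_t$-greedy with any $0\le\epsilon_t\le1/(t+1)$ and any tie-breaking rule.

Put $\mu=1-\delta$. Every state has its own sequence of independent *coins* $B_1,B_2,\ldots\in\{0,1\}$ with mean $\mu$. An action *aims at* $s'$ if, at the $n$-th visit, it leads to $s'$ when $B_n=1$ and to $z$ otherwise. Random rewards are likewise sampled in advance, one for each visit. Coins, rewards and draws are mutually independent. Rewards that we do not specify are zero.

### A. Transferring and Retaining a Large Value

For a sequence $B_n$, define $\hat B_0=0$ and $\hat B_n=(1-\alpha_n)\hat B_{n-1}+\alpha_nB_n$. Write $\Pi(i,n)=\prod_{j=i+1}^n(1-\alpha_j)$ and $\zeta=\min\{\omega,c\}/8$. An independent Bernoulli sequence with mean $\rho$ is *typical from $m$* if $|\hat B_n-\rho|\le m^{-\zeta}$ for all $n\ge m$.

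*Lemma 4:* Such a sequence is typical from $m$ with probability $1-O(m^{-2})$, uniformly in $\rho$. Suppose that it is, and that $m\le i<n$. Suppose also that the target at the $j$-th visit to some state is at least $vB_j$ for $i<j\le n$, where $v\ge0$, and that $\sum_{j=i+1}^n\alpha_j\ge\psi$. Then the value of this state after visit $n$ is at least

$$v\big(\rho(1-e^{-\psi})-2m^{-\zeta}\big).$$

*Proof:* We have

$$\hat B_n-\rho=\sum_{j\le n}\alpha_j\Pi(j,n)(B_j-\rho)-\rho\,\Pi(0,n).$$

For $j\ge\sqrt n$ we have $\alpha_j=O(n^{-\omega/2})$, and for $j<\sqrt n$ we have $\Pi(j,n)=O(n^{-c/2})$. So $\Pi(0,n)$ and all the weights $\alpha_j\Pi(j,n)$ are $O(n^{-4\zeta})$, and the weights sum to at most one. By Hoeffding's inequality, $|\hat B_n-\rho|>n^{-\zeta}$ has probability at most $2\exp(-\Omega(n^{2\zeta}))$. Summing over $n\ge m$ proves the first claim.

For the second claim, the value is at least $v(\hat B_n-\Pi(i,n)\hat B_i)$, and $\Pi(i,n)\le e^{-\psi}$. ■

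*Lemma 5:* Let $\omega=1$ and $c(1-\gamma\mu)<\beta<c$. Let two states $\ell$ and $\ell'$ each have a single action, which aims at the other. There is a random variable $\Lambda$, positive w.p.1 and depending only on their coins, with the following property. If the first reward at $\ell$ is $J$, then, as long as $\ell'$ is entered only from $\ell$, the value of $\ell$ after $n\ge1$ visits is at least $J\Lambda n^{-\beta}$.

*Proof:* The updates are linear and monotone. We may therefore take $J=1$ and replace all other rewards and $V(z)$ by zero. Let $v_n$ and $v'_j$ be the resulting values of $\ell$ and $\ell'$ after $n$ and $j$ visits, and let $B$ and $B'$ be their coins. Put $j(n)=B_1+\dots+B_n$, and let $n(j)$ be the position of the $j$-th one in $B$. Then $v_1=\alpha_1$, $v'_0=0$ and

$$\begin{aligned}v_n&=(1-\alpha_n)v_{n-1}+\alpha_n\gamma B_nv'_{j(n-1)},\\v'_j&=(1-\alpha_j)v'_{j-1}+\alpha_j\gamma B'_jv_{n(j)}.\end{aligned}$$

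W.p.1, all $v_n$ are positive, $v_j'$ is eventually positive, and $j(n)\sim\mu n$.

Rescale by $w_n=n^\beta v_n$ and $w'_j=(j/\mu)^\beta v'_j$. Define $\tilde\alpha_n$ by $1-\tilde\alpha_n=(1-\alpha_n)(n/(n-1))^\beta$, so that $\tilde\alpha_n\sim(c-\beta)/n$. For large indices,

$$\begin{aligned}w_n&=(1-\tilde\alpha_n)w_{n-1}+\tilde\alpha_ng_nB_nw'_{j(n-1)},\\w'_j&=(1-\tilde\alpha_j)w'_{j-1}+\tilde\alpha_jg'_jB'_jw_{n(j)},\end{aligned}$$

where $g_n$ and $g'_j$ tend to $c\gamma/(c-\beta)>1/\mu$. Fix $g$ strictly between these two numbers.

The series $\sum\tilde\alpha_n(B_n-\mu)$ and $\sum\tilde\alpha_j(B'_j-\mu)$ converge w.p.1. Hence there is a moment after which the rates $\tilde\alpha$ lie in $(0,1)$, the factors $g_n,g'_j$ are at least $g$, and the $\tilde\alpha$-averages of both coin sequences, started from $\mu$ at that moment, stay above $1/g$.

Choose $v>0$ such that $w$ and $w'$ are at least $vg\mu$ at that moment. By induction over the updates, each remains at least $vg$ times its coin average, and thus at least $v$. So $\Lambda=\inf_nw_n>0$. ■

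### B. The Gadget

Assume that (1) fails. We fix parameters as follows.

- If $\omega=1$, choose $\delta\in(0,1)$, $\beta$ and $\theta$ with $c(1-\gamma\mu)<\beta<c$ and $p\beta<\theta<1$. This is possible because $c(1-\gamma)<\min\{c,1/p\}$.
- If $\omega<1$, take $\delta=1/2$, $\beta=0$ and $\theta=(1-\omega)/2$.

In both cases $\chi=\theta/p-\beta>0$. For integers $k,d\ge2$, put $L=k^d$, $J=L^{\theta/p}$ and

$$n_0=d,\qquad n_{i+1}=n_i+\lceil n_i^\omega\rceil,\qquad H_i=d^2Ln_i,\qquad H=H_d.$$

We always have $n_{i+1}\le2n_i$. If $\omega=1$, then $n_d=2^dd$. If $\omega<1$, concavity gives $n_{i+1}^{1-\omega}-n_i^{1-\omega}\le2(1-\omega)\le1$, and so $n_d^{1-\omega}\le2d$.

The gadget consists of a gate, a hub, and a complete $k$-ary tree of depth $d$ with $L$ leaves. If $\omega=1$, each leaf also has a partner outside the tree.

| State | $\nu$ | Actions |
|---|---|---|
| gate | $1/d^2$ | *quit* pays 1 and goes to $z$; *enter* aims at the hub |
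| hub | $1/H$ | one action, which aims at the root |
| internal node | $1/(d^2L)$ | $k$ actions, which aim at the $k$ children |
| leaf | $1/(d^2L)$ | one action, which goes to $z$ if $\omega<1$ and aims at the partner if $\omega=1$ |
| partner | $1/(dLH)$ | one action, which aims at its leaf |

A leaf pays $J$ with probability $L^{-\theta}$ and otherwise pays zero. Its reward thus has $p$-th moment one. The total $\nu$-mass of the gadget is at most $5/d^2$.

A *host* is an MDP in $\mathcal M_p$, with this $\delta$ and with nonnegative rewards, that contains the gadget and enters it only from $z$.

For the coins of the hub, $\inf_{n\ge1}\hat B_n>0$ w.p.1 on the event $B_1=1$. Fix $f>0$ such that $\inf_{n\ge1}\hat B_n\ge f$ has positive probability. Let $\tau$ be the first round that draws the hub. We say that the gadget *fires* if $H<\tau\le2H$ and the coins of the hub satisfy $\inf_{n\ge1}\hat B_n\ge f$. The probability of firing is bounded away from zero, uniformly in $d$.

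*Lemma 6:* There is a $k$, depending only on $\gamma$, $p$ and the learning rates, such that

$$\Pr\{\text{the gadget fires and }\sup_tV_t(z)<2^{d/2}\}\to0\qquad(d\to\infty),$$

uniformly over hosts and over the policies considered.

*Proof:* We call an event *likely* if its probability tends to one as $d\to\infty$ with $k$ fixed, uniformly in the same sense. We collect finitely many likely events and show that for large $d$ they exclude the event in the lemma.

*a) Disturbances:* Consider the first $3H$ rounds. The expected number of partners drawn is at most $3/d$, and the expected number of steps is at most $3H(1+1/\delta)$. In round $j$ we have $\epsilon_t\le1/j$, so the expected number of exploratory steps inside the gadget is at most

$$\frac5{\delta d^2}\sum_{j\le3H}\frac1j=O(1/d).$$

It is therefore likely that these rounds draw no partner, take at most $dH$ steps, and contain no exploration inside the gadget.

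*b) Good leaves:* A *tree visit* is a visit in a round whose draw is a node of the tree. An internal node is visited at most once per round, and so is a leaf if $\omega<1$. Whatever the actions are, a round gives such a node a tree visit with conditional probability at most

$$\frac{1+\mu+\mu^2+\cdots}{d^2L}=\frac1{\delta d^2L}.$$

Call an internal node at height $i$ above the leaves *regular* if:

1) It is drawn at least $d/2$ times in the first $H_0$ rounds, and at least $n_{i-1}^\omega/2$ times in rounds $H_{i-1}+1,\ldots,H_i$.
2) It has at most $2n_i/\delta$ tree visits in the first $H_i$ rounds.
3) Its coins are typical from $d/2$.

Call a leaf *regular* if it is drawn in the first $H_0$ rounds and one further condition holds. For $\omega=1$ we require $\Lambda\ge1/d$ in Lemma 5. For $\omega<1$ we require at most $4n_d/\delta$ tree visits in the first $2H$ rounds.

By Chernoff's bound, $n_i^\omega\ge\sqrt d$ and Lemma 4, an internal node is irregular with probability $O(d^{-2})$. A leaf is irregular with probability $o(1)$. These bounds also hold conditionally on all reward sequences of the leaves.

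Call a leaf *good* if its first reward is $J$ and it and its $d$ ancestors are regular. The number of leaves with first reward $J$ is binomial with mean $L^{1-\theta}\to\infty$. Given the rewards, each of them is good with probability $1-o(1)$. By Markov's inequality, it is likely that there are at least $L^{1-\theta}/4$ good leaves.

*c) A leaf that stays large:* From now on, suppose that the gadget fires and that $V_t(z)<2^{d/2}$ for all $t$. While the hub has value zero, the lookahead at the gate is $1+\gamma V_t(z)$ for *quit* and $\gamma\delta V_t(z)$ for *enter*. Hence the hub is not visited before round $\tau$, and until then all visits to the tree are tree visits.

Put $W=\lfloor H/2\rfloor$ if $\omega=1$, and $W=\lfloor L^{1-\theta}/10\rfloor$ if $\omega<1$. Then $\tau+2W\le3H$. We claim that some good leaf has value at least

$$v_0=(k^\chi e^{-C})^d \tag{6}$$

from the end of round $H_0$ to the end of round $\tau+2W$, where $C$ depends on neither $k$ nor $d$.

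If $\omega=1$, any good leaf is visited at most $dH=d^4(2k)^d$ times. By Lemma 5 its value is at least $Jd^{-1}(d^4(2k)^d)^{-\beta}$, which gives (6).

If $\omega<1$, the rounds $\tau,\ldots,\tau+2W$ visit at most $2W+1<L^{1-\theta}/4$ leaves, so they miss some good leaf. That leaf has $n\le4n_d/\delta$ visits, and its value is at least

$$J\alpha_1\Pi(1,n)\ge J\alpha_1\exp\Big(-\frac{c\,n^{1-\omega}}{(1-\omega)(1-\alpha_2)}\Big).$$

Since $n_d^{1-\omega}\le2d$, this also gives (6).

*d) From the leaf to the root:* Define

$$\psi=\frac{c}{2(4/\delta+b)^\omega},\qquad\sigma=\frac{\gamma\mu(1-e^{-\psi})}2.$$

We show by induction that the ancestor of this leaf at height $i$ has value at least $v_0\sigma^i$ from the end of round $H_i$ to the end of round $\tau+2W$.

A greedy action aims at a child of largest value. So from the end of round $H_{i-1}$ to the end of round $\tau+2W$, each target of this ancestor is at least $\gamma v_0\sigma^{i-1}$ times its coin, whichever child is chosen. At the start of this period it has had at least $d/2$ visits. By the end of round $H_i$ it has had at least $n_{i-1}^\omega/2$ further visits, and at most $4n_{i-1}/\delta$ visits in total. The learning rates of the further visits thus sum to at least $\psi$. For large $d$, Lemma 4 completes the induction step.

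Neither $C$ nor $\sigma$ depends on $k$. Choose $k$ with $k^\chi e^{-C}\sigma\ge2$. The root then has value at least $2^d$ throughout rounds $\tau,\ldots,\tau+2W$.

*e) From the hub to the restart state:* Up to the end of round $\tau+2W$, each target of the hub is at least $\gamma2^d$ times its coin. Its value is therefore at least $\gamma f2^d$ in rounds $\tau+1,\ldots,\tau+2W$. For large $d$ we have $\gamma^2\mu f2^d>1+\gamma2^{d/2}$, so the gate selects *enter* in these rounds. Its targets are then at least $\gamma^2f2^d$ times its coins.

The following events are likely. For the second one we use that $\tau$ is a stopping time for the draws.

1) The gate is drawn at least $H/(2d^2)$ times in the first $H$ rounds, and at most $6H/d^2$ times in the first $3H$ rounds.
2) It is drawn at least $W/(2d^2)$ times in rounds $\tau+1,\ldots,\tau+W$.
3) Its coins are typical from $H/(2d^2)$.
4) The indicators of the events "round $n$ draws the gate" are typical from $H$.

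The learning rates of the gate in rounds $\tau+1,\ldots,\tau+W$, and those of $z$ in the next $W$ rounds, then sum to at least

$$\frac{cW}{2d^2(6H/d^2+b)^\omega}\qquad\text{and}\qquad\frac{cW}{(3H+b)^\omega}, \tag{7}$$

respectively. For large $d$, both exceed a constant $\psi'>0$. If $\omega=1$, this holds because $W=\lfloor H/2\rfloor$. If $\omega<1$, it holds because $W$ is of order $L^{(1+\omega)/2}$, while $H/L$ is bounded by a polynomial in $d$.

By Lemma 4, the gate has value at least $C'2^d$ in rounds $\tau+W+1,\ldots,\tau+2W$, for a constant $C'>0$. Now apply Lemma 4 to $z$, with the indicators in event 4. It shows that $V(z)$ reaches

$$\gamma C'2^d\Big(\frac{1-e^{-\psi'}}{d^2}-2H^{-\zeta}\Big).$$

Since $H\ge2^d$, this exceeds $2^{d/2}$ for large $d$, which is a contradiction. ■

Lemma 6 already has a consequence for finite MDPs. A host with one gadget needs only $O(k^d)$ states and can have $V^*\le1/(1-\gamma)$. With probability bounded away from zero, $V_t(z)$ still rises to a fixed positive power of the number of states.

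### C. Divergence

*Theorem 3:* Suppose that $\omega<1$ or $cp(1-\gamma)<1$. There is an MDP in $\mathcal M_p$ with a bounded number of actions per state, nonnegative rewards and $E\{r^p\}\le1$, with the following property. From $V_0=0$, under any $\epsilon_t$-greedy policy with $\epsilon_t\le1/(t+1)$, w.p.1:

1) $\limsup_tV_t(z)=\infty$.
2) In some fixed state, the unique greedy action is suboptimal at infinitely many times $t$.

*Proof:* Take $k$ from Lemma 6, and attach to $z$ disjoint gadgets of depths $d_1<d_2<\cdots$. Let $H^{(j)}$ be the number $H$ of gadget $j$. Choose the depths to grow so quickly that $\sum_j5/d_j^2\le1/2$, that $H^{(j)}\ge2^jH^{(j-1)}$, and that the probability in Lemma 6 is at most $2^{-j}$ for gadget $j$.

Divide the remaining $\nu$-mass equally between two more states, a fork and an exit. At the fork, *stop* goes to $z$, while *go* pays 1 and aims at the exit. The exit pays 1 and goes to $z$. The resulting MDP is a host for each of its gadgets.

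Modify the firing event of gadget $j$ by ignoring the draws in the first $2H^{(j-1)}$ rounds, with $H^{(0)}=0$. The modified events depend on disjoint sets of draws and coins. They are thus independent, and their probabilities are bounded away from zero. Each differs from the original event with probability at most $2H^{(j-1)}/H^{(j)}$, which is summable. By the two Borel–Cantelli lemmas, infinitely many gadgets fire, and all but finitely many of these force $\sup_tV_t(z)\ge2^{d_j/2}$. This proves the first statement.

All mean rewards are at most 1, so $V^*(\text{exit})=1+\gamma V^*(z)\ge V^*(z)$. Hence *go* is the only optimal action at the fork. On the other hand, $V_t(\text{exit})\le1+\gamma\max_{i\le t}V_i(z)$. Whenever $V_t(z)$ attains a new maximum, we therefore have

$$Q_t(\text{fork},\textit{stop})-Q_t(\text{fork},\textit{go})\ge\gamma\mu\big((1-\gamma)V_t(z)-1\big)-1.$$

By the first statement, this is positive infinitely often. ■

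In this MDP $\bar V$ is bounded, so $V-\bar V$ is unbounded at $z$. The step that fails is therefore the counterpart of Theorem 3 of [2].

For $\omega<1$, heavy tails are not needed if the action sets may grow.

*Theorem 4:* Let $\omega<1$. Let $\mathcal D$ be any distribution on $[0,\infty)$ with unbounded support, mean at most 1 and finite $p$-th moment. Both conclusions of Theorem 3 hold, for the same $V_0$ and policies, in an MDP in $\mathcal M_p$ in which every reward is 0, is 1, or is drawn from $\mathcal D$. The action sets of this MDP are finite but of unbounded size.

*Proof:* Take $\delta=1/2$. For each $d$ we build a gadget with $L$ leaves, where $L\ge d^22^d$ is chosen sufficiently large in terms of $d$, and we put $H=L$. There are no internal nodes or partners. The hub has $L$ actions, which aim at the leaves. A leaf pays a reward from $\mathcal D$ and goes to $z$. The gate has the action *enter* and $L^2$ copies of *quit*. The $\nu$-masses are as in the table, and firing is defined as before.

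It suffices to prove the conclusion of Lemma 6 for these gadgets, since the proof of Theorem 3 then applies unchanged.

The expected number of exploratory choices of *enter* in the first $2L$ rounds is at most $2/L$. The expected number of exploratory steps inside the gadget in rounds $L+1,\ldots,3L$ is $O(d^{-2})$. It is likely that neither occurs. If the gadget fires, the hub is then first visited in round $\tau$.

Now call a leaf *good* if its first reward is at least $2^d/\alpha_1$, it is drawn exactly once in the first $L$ rounds, and it is not drawn in the next $2L$ rounds. As $L\to\infty$ with $d$ fixed, the probability of this tends to

$$4\eta\stackrel{def}{=}d^{-2}e^{-3/d^2}\,\mathcal D\big([2^d/\alpha_1,\infty)\big)>0.$$

Changing one draw or one first reward changes the number of good leaves by at most two. By the bounded differences inequality, for sufficiently large $L$ there are at least $3\eta L$ good leaves with probability at least $1-1/d$.

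Put $W=\lfloor\eta L\rfloor$. For large $L$, some good leaf is missed by all the rounds $\tau,\ldots,\tau+2W$, and its value is at least $2^d$ throughout them. In these rounds each target of the hub is thus at least $\gamma2^d$ times its coin. Because $\omega<1$, both quantities in (7) exceed 1 for sufficiently large $L$. Part e) of the proof of Lemma 6 now applies with $\psi'=1$. ■

We can now state the main result.

*Theorem 5:* Fix $0<\gamma<1$ and learning rates of the form (3). Call the rates *safe* for a class of MDPs if $V_t(s)\to V^*(s)$ for all $s$, w.p.1, for every MDP in the class, every bounded $V_0$ and every GLIE policy.

1) For $p\ge2$, the rates are safe for $\mathcal M_p$ if and only if $\omega=1$ and $cp(1-\gamma)\ge1$. The same holds for the subclass of MDPs with a bounded number of actions per state.
2) The rates are safe for $\bigcap_{p\ge2}\mathcal M_p$ if and only if $\omega=1$.

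*Proof:* Sufficiency follows from Theorem 2, where for the second statement we take $p$ sufficiently large. Necessity follows from Theorems 3 and 4 with the GLIE choice $\epsilon_t=1/(t+1)$. In Theorem 4 we take $\mathcal D$ to be the exponential distribution with mean 1. ■

## V. Conclusion

The assumptions under which van Hasselt and Wiering proved convergence are not sufficient on countable state spaces, even when every state is visited with positive frequency. For the MDPs with restarts and the learning rates considered here, convergence is guaranteed exactly when the rate is harmonic and its constant is at least $1/(p(1-\gamma))$. Such a rate forgets a single large reward quickly enough, and it also gives frequently visited states enough memory to withstand a burst of errors.

Two questions remain open. The number of actions in Theorem 3 depends on $\gamma$, $p$ and the learning rates, and we have not determined the threshold for a prescribed number of actions. Also, Lemma 3 uses the absence of self-transitions, since a self-transition lets one stored value enter two targets. The counterexamples show that (1) remains necessary when self-transitions are allowed, but we do not claim that it remains sufficient.

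## References

[1] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, pp. 9–44, 1988.

[2] H. van Hasselt and M. A. Wiering, "Convergence of model-based temporal difference learning for control," in *Proc. IEEE Symposium on Approximate Dynamic Programming and Reinforcement Learning*, 2007.

[3] S. Singh, T. Jaakkola, M. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, vol. 38, pp. 287–308, 2000.

[4] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the convergence of stochastic iterative dynamic programming algorithms," *Neural Computation*, vol. 6, pp. 1185–1201, 1994.

[5] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[6] C. Szepesvári, "The asymptotic convergence-rate of Q-learning," in *Advances in Neural Information Processing Systems 10*, 1997, pp. 1064–1070.

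[7] E. Even-Dar and Y. Mansour, "Learning rates for Q-learning," *Journal of Machine Learning Research*, vol. 5, pp. 1–25, 2003.

[8] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp ℓ∞-bounds for Q-learning," arXiv:1905.06265, 2019.

[9] A. M. Devraj and S. P. Meyn, "Q-learning with uniformly bounded variance: Large discounting is not a barrier to fast learning," arXiv:2002.10301, 2020.

[10] O. Oliviers and G. Vinnicombe, "Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts," arXiv:2606.15247, 2026.

[11] D. Antrobius and S. Zhang, "On the divergence of differential temporal difference learning without local clocks," arXiv:2605.06874, 2026.

[12] S. Thrun and A. Schwartz, "Issues in using function approximation for reinforcement learning," in *Proc. Connectionist Models Summer School*, 1993.

[13] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, "Is Q-learning provably efficient?" in *Advances in Neural Information Processing Systems 31*, 2018.

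[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[15] J. M. Cartlidge, "Weighted mean matrices as operators on ℓᵖ," Ph.D. dissertation, Indiana University, 1978.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
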